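\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\one}{\mathbf{1}}
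\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}

\title{The Complexity of Agnostically Learning\\ Multi-index Models with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning, with query access, of multi-index models: functions on $\R^d$ that depend on $k$ unknown directions. Under the Gaussian distribution, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis reached error $\opt+\eps$ in time $\poly(d)\,O(k)^{\poly(1/\eps)}$. They gave evidence that proper learners cannot run in time polynomial in $1/\eps$, even for one ReLU or halfspace, and left the improper case open.

Our main result is an improper learner for their class of bounded variation models, with running time
\[
\poly\Big(d,\tbinom{k+\lceil 1/\eps^2\rceil}{k}\Big)\le \poly(d)\,(1/\eps)^{O(k)}
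\]
when the norm bounds are constant. We prove an unconditional lower bound that matches this up to a polynomial. The method also gives the following.
\begin{itemize}
\item One-hidden-layer networks of width $s$, with unknown Lipschitz activations, are agnostically learnable under the Gaussian distribution in time $\poly(d,s,1/\eps)$.
\item Halfspaces are agnostically learnable in time $\poly(d/\eps)$ under \emph{every product distribution}. The case of the hypercube answers a 2008 question of Gopalan, Kalai and Klivans. Arbitrary functions of $k$ halfspaces take time $2^{O(k)}\poly(d/\eps)$.
\item Under every product distribution, intersections of $k$ halfspaces are learnable to error $\opt+\eps$ in time $2^{O(\sqrt{k\log(1/\eps)})}\poly(d/\eps)$, and without noise in time $\poly(d,k,1/\eps)$.
\end{itemize}
The algorithm does not look for the hidden directions. It passes once through the coordinates, maintaining a small space of functions of the coordinates seen so far, and repeats this pass on the residual.
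\end{abstract}

\section{Introduction}

\paragraph{Agnostic Learning with Queries}
An agnostic learner \cite{Hau92,KSS94} receives arbitrary labels and must predict them almost as well as the best function in a given class. From random examples this is expensive even for very simple classes. For one halfspace or ReLU under the Gaussian distribution, polynomial regression takes time $d^{\poly(1/\eps)}$ \cite{KKMS08}, and statistical query and cryptographic lower bounds indicate that this form is unavoidable \cite{DKPZ21,DKR23}. A learner that may query the label of any point can do more. Parities and decision trees, for example, are then agnostically learnable in polynomial time under the uniform distribution \cite{GL89,KM93,GKK08a}. Gopalan, Kalai and Klivans \cite{GKK08b} asked whether the same holds for halfspaces.

\paragraph{Multi-index Models (MIMs)}
A multi-index model has the form $g(\mathbf W\x)$, where $\mathbf W\in\R^{k\times d}$ and the link $g$ may be unknown. Neural networks with $k$ first-layer units and functions of $k$ halfspaces are examples. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ23} showed that, with queries, MIMs of bounded variation or bounded surface area can be agnostically learned under the Gaussian distribution in time $\poly(d)\,O(k)^{\poly(1/\eps)}$. Their algorithm finds a subspace of dimension $\poly(k/\eps)$ and runs polynomial regression inside it. Its cost is exponential in $1/\eps$ already for $k=1$.

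\paragraph{This Work: Polynomial Dependence on the Accuracy}
The same paper gives evidence, based on small-set expansion, that \emph{proper} query learners for a ReLU or a halfspace cannot run in time $\poly(d/\eps)$. It asks for a lower bound against improper learners. We study the underlying question.

\begin{question}\label{q:main}
Must agnostic query learning of MIMs take time exponential in $1/\eps$? What is the correct joint dependence on $k$ and $\eps$?
\end{question}

We show that the dependence on $1/\eps$ is polynomial for every fixed $k$. For real-valued MIMs we determine the complexity up to a polynomial.

\subsection{Our Results}

\paragraph{Problem Definition}
We use the model of \cite{DKKTZ23}, extended to product distributions.

\begin{definition}[Agnostic Learning with Queries]
Let $\mu=\mu_1\times\dots\times\mu_d$ be a distribution on $\R^d$, let $y:\R^d\to\R$ be measurable, and let $\mathcal C$ be a class of functions. The learner can sample from $\mu$ and evaluate $y$ at points of its choice. It \emph{agnostically learns} $\mathcal C$ if, with probability at least $1-\delta$, its output $h$ satisfies
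\[
\E_{\x\sim\mu}[(h(\x)-y(\x))^2]\le \opt+\eps,\qquad\text{where }\opt=\inf_{f\in\mathcal C}\E_{\x\sim\mu}[(f(\x)-y(\x))^2].
\]
In the Boolean setting, $y$, $f$ and $h$ take values in $\{\pm1\}$, and the error of $h$ is $\pr_{\x\sim\mu}[h(\x)\ne y(\x)]$.
\end{definition}

Running time counts arithmetic operations on real numbers. All our hypotheses can be evaluated within the stated time, without further samples or queries. Throughout, $\eps\le1/2$, and learning times omit a factor $\poly\log(1/\delta)$.

\subsubsection{Real-valued Multi-index Models}

In this part $\mu$ is the standard Gaussian $\normal$, and $\|\cdot\|_p$ is the norm of $L^p(\normal)$.

\begin{definition}[Bounded Variation MIMs and Their Sums]
The class $\mathfrak R_s(M,L,k)$ consists of the weakly differentiable functions $f$ with $\|f\|_4^2\le M$ and $\E[\|\nabla f(\x)\|_2^2]\le L$ that can be written as $f_1+\dots+f_s$, where each $f_i\in L^2(\normal)$ depends only on the projection of $\x$ onto a subspace $U_i$ of dimension at most $k$.
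\end{definition}

The case $s=1$ is the class $\mathfrak R(M,L,k)$ of \cite{DKKTZ23}. (Gradients are understood in the Sobolev sense, which the Hermite estimates in that paper also require.)

\begin{theorem}[Learning Real-valued MIMs]\label{thm:real}
Let $m=\lceil ML/\eps^2\rceil$ and suppose that $\E[y^2]\le M$. The class $\mathfrak R_s(M,L,k)$ is agnostically learnable with queries in time
\[
\poly\Big(d,\ s,\ M/\eps,\ \tbinom{k+m}{k}\Big).
\]
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge k\geq 1$, $\eps\le M/40$, $ML\ge500\eps^2$ and $m=\lceil ML/\eps^2\rceil$. A learner for $\mathfrak R(M,L,k)$ that succeeds with probability $2/3$ for every $y$ with $\E[y^2]\le M$ must, in the worst case, see $\Omega\big((\frac M\eps\binom{k+m}{k})^c\big)$ labels.
\end{theorem}

Reading a point takes time $d$. In this range of parameters, the optimal running time for $\mathfrak R(M,L,k)$ is therefore $\big(d\,\frac M\eps\binom{k+m}k\big)^{\Theta(1)}$.

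\paragraph{Comparison with the Earlier Query Learner}
Theorem 1.5 of \cite{DKKTZ23} has running time $\poly(d)\,O(k)^{\poly(L,M,1/\eps)}$, and we know of no later improvement. Since $\binom{k+m}{k}\le\min\{(k+1)^m,(m+1)^k\}$, Theorem~\ref{thm:real} always gives a bound of that form, and for fixed $k$ it is polynomial in all other parameters. Two differences should be noted. The earlier learner makes only $\poly(dML/\eps)$ queries and takes its remaining labels from random examples, whereas we bound the number of queries by the running time. Also, we state the assumption $\E[y^2]\le M$ explicitly. It is used in \cite[Section 5.2]{DKKTZ23} as well, and some bound on the labels is necessary (Remark~\ref{rem:labels}).

\paragraph{Concrete Applications}
The polynomial dependence on $s$ gives fully polynomial time for one hidden layer. For deeper networks, the accuracy no longer appears in the exponent.

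\begin{corollary}[Neural Networks]\label{cor:nets}
Let $\Lambda\ge1$ and $\E[y^2]\le\Lambda^2$. The following classes are agnostically learnable with queries under $\normal$.
\begin{enumerate}
\item Sums $\sum_{i=1}^s g_i(\bw_i\cdot\x)$, with unit vectors $\bw_i$ and arbitrary $\Lambda$-Lipschitz links satisfying $|g_i(0)|\le\Lambda$, in time $\poly(d,s,\Lambda,1/\eps)$.
\item Bias-free ReLU networks of any depth that have $n$ gates and compute a $\Lambda$-Lipschitz function, in time $2^{O(n)}\poly(d,\Lambda,1/\eps)$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Running times of agnostic query learners for real-valued classes, with constant norm bounds.}
\begin{tabular}{@{}lcc@{}}
\toprule
Function class & \cite{DKKTZ23} & This work\\
\midrule
ReLU, Lipschitz single-index model & $\poly(d)\,2^{\poly(1/\eps)}$ & $\poly(d/\eps)$\\
Linear combination of $s$ ReLUs & $\poly(d)\,2^{\poly(s/\eps)}$ & $\poly(ds/\eps)$\\
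Depth-$\ell$, width-$S$ ReLU network & $\poly(d)\,2^{\poly(\ell S/\eps)}$ & $\poly(d/\eps)\,2^{O(\ell S)}$\\
Bounded variation, $k$ directions & $\poly(d)\,O(k)^{\poly(1/\eps)}$ & $\poly(d)\min\{\eps^{-O(k)},(k+1)^{O(1/\eps^2)}\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proper versus Improper Learning}
Our hypotheses are improper. Corollary~\ref{cor:nets} and Theorem~\ref{thm:halfspaces} below show that no superpolynomial lower bound holds for improperly learning a ReLU or a halfspace. This settles the problem left open in \cite{DKKTZ23}.

\subsubsection{Boolean Multi-index Models}

The Gaussian surface area of $f:\R^d\to\{\pm1\}$ is $\Gamma(f)=\liminf_{t\downarrow0}\normal(A_t\setminus A)/t$, where $A=f^{-1}(1)$ and $A_t$ is its $t$-neighborhood. Let $\mathfrak B(\Gamma,k)$ be the class of Boolean functions with $\Gamma(f)\le\Gamma$ that depend on a subspace of dimension at most $k$. It contains the class of the same name in \cite{DKKTZ23}, where the surface area of every translate must also be bounded.

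\begin{theorem}[Learning Boolean MIMs]\label{thm:boolean}
Let $\Gamma\ge1$ and $m=\lceil\Gamma^2\eps^{-2}\log(1/\eps)\rceil$. The class $\mathfrak B(\Gamma,k)$ is agnostically learnable with queries under $\normal$ in time $\poly\big(d,\binom{k+m}k\big)\le\poly(d)\,(\Gamma/\eps)^{O(k)}$.
\end{theorem}

For concepts built from halfspaces we obtain stronger bounds, and the Gaussian assumption is not needed.

\begin{theorem}[Functions of Halfspaces]\label{thm:halfspaces}
Let $\mu$ be an arbitrary, unknown product distribution on $\R^d$. With queries, one can learn
\begin{enumerate}
\item arbitrary Boolean functions of $k$ halfspaces to error $\opt+\eps$ in time $2^{O(k)}\poly(d/\eps)$;
\item intersections of $k$ halfspaces to error $\opt+\eps$ in time $2^{O(\sqrt{k\log(1/\eps)})}\poly(d/\eps)$;
\item majority votes of $k$ halfspaces ($k$ odd), and intersections of $k$ halfspaces, to error $O(k)\cdot\opt+\eps$ in time $\poly(d,k,1/\eps)$.
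\end{enumerate}
\end{theorem}

\paragraph{Discussion}
Item 1, with $k=1$ and $\mu$ uniform on $\{\pm1\}^d$, answers the halfspace question of \cite{GKK08b}. The theorem appears to be new even without noise. The best earlier query algorithm we know for intersections of $k$ halfspaces on the hypercube, among those polynomial in $1/\eps$ for fixed $k$, takes time $O((dk/\eps)^{k+1})$ \cite{GKM12}. Item 3 makes this polynomial in $k$. We do not claim that the Boolean bounds are optimal, and we have not tried to reduce the degrees of the polynomials in any of our results.

\begin{table}[ht]
\centering\small
\caption{Running times for error $\opt+\eps$ on Boolean classes. The bounds of \cite{DKKTZ23} and the last row are for the Gaussian distribution. The other bounds hold for all product distributions.}
\begin{tabular}{@{}lcc@{}}
\toprule
Concept class & \cite{DKKTZ23} & This work\\
\midrule
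Halfspace & $\poly(d)\,2^{\poly(1/\eps)}$ & $\poly(d/\eps)$\\
Intersection of $k$ halfspaces & $\poly(d)\,2^{\poly(\log(k)/\eps)}$ & $\poly(d/\eps)\,2^{O(\sqrt{k\log(1/\eps)})}$\\
Function of $k$ halfspaces & $\poly(d)\,2^{\poly(k/\eps)}$ & $\poly(d/\eps)\,2^{O(k)}$\\
Surface area $\Gamma$, $k$ directions & $\poly(d)\,O(k)^{\poly(\Gamma/\eps)}$ & $\poly(d)\min\{(\Gamma/\eps)^{O(k)},(k+1)^{\widetilde O(\Gamma^2/\eps^2)}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical Overview}

Split a point into a prefix $\bu=(x_1,\dots,x_j)$ and a suffix $\z=(x_{j+1},\dots,x_d)$. A function $f(\bu,\z)$ then becomes a matrix, called its $j$-th \emph{unfolding}. The property of the target class that we exploit is that all $d$ unfoldings have rapidly decaying singular values. We measure this by $\|f\|_\star$, the largest Schatten $4/3$-norm of an unfolding.

\subsection{From Queries to Small Residual Correlations}

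Suppose first that the domain is a finite grid, and let $R$ be a function that we can query. We build spaces $W_1,\dots,W_d$, where $W_j$ consists of functions of the first $j$ coordinates. To obtain $W_j$, we multiply $W_{j-1}$ by all functions of $x_j$ and keep the directions in which the $j$-th unfolding of $R$ is large. There are few such directions, because $R$ has bounded norm. They can be found by querying pairs of points with a common suffix.

The part of $R$ discarded at step $j$ may have large $L^2$-norm. However, its $j$-th unfolding has small \emph{operator} norm, so it is nearly orthogonal to every $f$ with moderate $\|f\|_\star$. Hence either some function survives all $d$ steps, and that function correlates with $R$, or $R$ correlates with no such $f$. Applying this repeatedly to the residual gives a predictor whose residual is nearly orthogonal to the whole class. Both the square loss and the 0-1 loss guarantees follow from this.

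\subsection{Bounding the Unfoldings of Multi-index Models}

A degree-$m$ polynomial in $k$ linear forms has unfoldings of rank at most $\binom{k+m}{k}$, whatever the forms are. Together with Hermite truncation, this gives Theorems~\ref{thm:real} and~\ref{thm:boolean}. The saving over \cite{DKKTZ23} is that we pay for the polynomials in the $k$ true directions, and not for the polynomials in $\poly(k/\eps)$ candidate directions.

The unfolding of a halfspace is a triangular matrix once its rows and columns are sorted. It follows that multiplying by the indicator of a halfspace increases $\|\cdot\|_\star$ by a factor of at most $1+\sqrt2$, under any product distribution. This gives the $2^{O(k)}$ bounds. For an intersection, we consider $\zeta^{v(\x)}$, where $v(\x)$ counts the violated constraints. Its correlation with the residual is tiny for complex $\zeta$ near $1$, and Jensen's formula transfers this bound to $\zeta=0$.

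\subsection{The Lower Bound}

We take the labels to be a random trigonometric polynomial in $k$ variables, with $\binom{k+m}{k}^{\Omega(1)}$ independent Gaussian coefficients. A small multiple of $y$ lies in the class, so the learner must predict a noticeable part of $y$. Each query reveals only one linear measurement of the coefficients.

\section{Related Work}

\paragraph{Comparison to Prior Work}
The problem and the two Gaussian function classes come from \cite{DKKTZ23}. We do not use the gradient estimates or the dimension reduction of that paper.

Successive truncation of unfoldings is the standard way to compute a tensor train, or matrix product state \cite{Ose11}. The closest algorithm to ours is quantum. Bakshi et al.\ \cite[Appendix B]{BBK+25}, building on Cramer et al.\ \cite{CPF+10}, use such a sweep for improper agnostic learning of matrix product states from copies of a quantum state. They also observe a gap between proper and improper learning in that setting. Cedillo Vayson de Pradenne and Cotler \cite{CC26} give a sweep that preserves the overlap of an explicitly given vector with all states of low bond dimension. Proposition~\ref{prop:sweep} is a classical query version of these sweeps. Its two-point estimator extends the one of \cite{GL89,KM93} from characters to arbitrary orthonormal families. What we add is this query implementation, its use under arbitrary product distributions, the reductions for MIMs and halfspaces, and the lower bound.

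Several other ingredients are known. The residual-fitting loop follows agnostic boosting and regularity arguments \cite{KK09,Fel10,TTV09}, and the step from small residual correlations to small loss follows \cite{GHK+23}. Lemma~\ref{lem:triangular} is a case of the boundedness of triangular truncation on Schatten classes \cite{GK70}, proved by a form of Cotlar's identity. Bounding a polynomial through its values on a short arc is a technique from \cite{BE97}. Item 3 of Theorem~\ref{thm:halfspaces} uses the discriminator argument behind Jackson's DNF algorithm \cite{Jac97}. The approximating polynomial in Theorem~\ref{thm:boolean} is that of Pesenti, Slot and Wiedmer \cite{PSW26}.

\paragraph{Learning Halfspaces and Networks}
Gopalan, Klivans and Meka \cite{GKM12} already use the prefix structure of halfspaces for query learning without noise. Chen, Klivans and Meka \cite{CKM21} learn one-hidden-layer ReLU networks from noiseless queries in polynomial time. Karchmer \cite{Kar24} gives agnostic query learners for circuits of threshold gates that save a nontrivial factor over time $2^d$. Recent algorithms that use only random examples either have $1/\eps$ in the exponent of $d$ \cite{PSW26,TV26} or relax the error guarantee. On the hypercube, for instance, a halfspace can be learned to error $\widetilde O(\opt)+\eps$ in polynomial time \cite{DIM26}.

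\section{Roadmap, Notation, and Preliminaries}

\subsection{Roadmap}
Section~\ref{sec:core} develops the algorithm for a general product distribution. Section~\ref{sec:real} applies it to real-valued classes and Section~\ref{sec:boolean} to Boolean classes. Section~\ref{sec:lower} proves the lower bound.

\subsection{Notation and Preliminaries}

\paragraph{Basic Notation}
We write $[q]=\{1,\dots,q\}$, $\clip_Q(t)=\max\{-Q,\min\{Q,t\}\}$ and $\sign(0)=1$. Norms and inner products of functions refer to $\mu$ on $\R^d$, and to the uniform distribution on $[q]^d$. A halfspace is a set $\{\bw\cdot\x>t\}$ or $\{\bw\cdot\x\ge t\}$, or the corresponding $\pm1$-valued function. We allow $\bw=\mathbf 0$. Since $\binom{k+m}k=\prod_{i=1}^k(1+m/i)$, Bernoulli's inequality gives
\begin{equation}\label{eq:binom}
\tbinom{k+Cm}{k}\le\tbinom{k+m}{k}^{C}\qquad\text{for all integers }C\ge1.
\end{equation}
We estimate expectations by the median of means. For a random variable with second moment $O(1)$, it achieves error $\tau$ with probability $1-\delta$ from $O(\tau^{-2}\log(1/\delta))$ samples.

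\paragraph{Unfoldings}
Fix a product distribution and $j\in[d]$, and write $\x=(\bu,\z)$, where $\bu$ holds the first $j$ coordinates.

\begin{definition}[Unfolding Norm]
For $f\in L^2$, let $f^{[j]}$ be the operator from functions of $\z$ to functions of $\bu$ given by $(f^{[j]}v)(\bu)=\E_\z[f(\bu,\z)v(\z)]$. Let $\|f\|_{j,p}$ be the $\ell_p$-norm of its singular values, and set
\[
\|f\|_\star=\max_{j\in[d]}\|f\|_{j,4/3}\in[0,\infty].
\]
\end{definition}

For $j=d$, the domain of $f^{[j]}$ is the one-dimensional space of constants. We use the following standard properties of Schatten norms.

\begin{fact}[see, e.g., \cite{Sim05}]\label{fact:schatten}
For square-integrable functions the following hold.
\begin{enumerate}
\item $\|f\|_{j,2}=\|f\|_2$. If $f^{[j]}$ has rank at most $n$, then $\|f\|_{j,4/3}\le n^{1/4}\|f\|_2$.
\item $\|f\|_{j,4/3}=\sup\{\langle f,e\rangle: e\in L^2,\ \|e\|_{j,4}\le1\}$.
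\item Composing an operator with contractions does not increase its Schatten norms.
\item Let $\bu,\bu',\z,\z'$ be independent. The form
\[
\Box(e_1,e_2,e_3,e_4)=\E[e_1(\bu,\z)\,e_2(\bu',\z)\,e_3(\bu',\z')\,e_4(\bu,\z')]
\]
is the trace of $e_1^{[j]}(e_2^{[j]})^*e_3^{[j]}(e_4^{[j]})^*$. Hence $\Box(e,e,e,e)=\|e\|_{j,4}^4$ and $|\Box(e_1,\dots,e_4)|\le\prod_i\|e_i\|_{j,4}$.
\end{enumerate}
\end{fact}

\paragraph{Gaussian Space}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $f^{=n}$ be the degree-$n$ part of the Hermite expansion of $f\in L^2(\normal)$. Put $P_mf=\sum_{n\le m}f^{=n}$ and $T_\rho f=\sum_n\rho^nf^{=n}$. If $f$ depends only on a subspace $U$, then so does every $f^{=n}$, by rotation invariance. We write $\|\nabla f\|_2^2=\E[\|\nabla f(\x)\|_2^2]$. For Sobolev functions this equals $\sum_n n\|f^{=n}\|_2^2$, so
\begin{equation}\label{eq:hermite}
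\|f-P_mf\|_2\le\|\nabla f\|_2/\sqrt m,\qquad\text{and}\qquad \|\nabla g\|_2\le\sqrt m\,\|g\|_2\ \text{ if }\deg g\le m.
\end{equation}

\section{From Queries to Small Residual Correlations}\label{sec:core}

\subsection{Finding a Correlated Function on a Grid}

An \emph{oracle} for $R:[q]^d\to\R$ takes a point $\ba$ and returns a value in $[-2,2]$ with mean $R(\ba)$, using fresh randomness on each call.

\begin{proposition}[Coordinate Sweep]\label{prop:sweep}
Let $\eta,\delta\in(0,1)$. Given an oracle for $R$ with $\|R\|_2\le1$, Algorithm~1 runs in time $\poly(d,q,1/\eta,\log(1/\delta))$. With probability at least $1-\delta$, one of the following holds.
\begin{enumerate}
\item It returns a function $G$, evaluable in time $\poly(d,q,1/\eta)$, with $\|G\|_2=1$ and $\langle R,G\rangle^2\ge\eta/2$.
\item It returns $\bot$, and $|\langle R,F\rangle|\le d\,(2\eta)^{1/4}\|F\|_\star$ for every $F:[q]^d\to\R$.
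\end{enumerate}
\end{proposition}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1: Coordinate Sweep}\\
\textbf{Input:} $\eta$, $\delta$, and an oracle for $R$.\qquad \textbf{Output:} A function $G$, or $\bot$.
\begin{enumerate}
\item Let $W_0$ be the space of constants, with basis $\{1\}$.
\item For $j=1,\dots,d$:
\begin{enumerate}
\item Let $V_j=W_{j-1}\otimes L^2([q])\subseteq L^2([q]^j)$. Its orthonormal basis consists of the functions $b(a_1,\dots,a_{j-1})\sqrt q\,\one\{a_j=t\}$, for $b$ in the basis of $W_{j-1}$ and $t\in[q]$.
\item Let $\mathbf K_j$ be the matrix, in this basis, of the quadratic form $v\mapsto\|(R^{[j]})^*v\|_2^2$ on $V_j$. Compute a symmetric estimate $\widehat{\mathbf K}_j$ with $\|\widehat{\mathbf K}_j-\mathbf K_j\|_{\rm op}\le\eta/2$.
\item Let $W_j$ have as its basis the orthonormal eigenvectors of $\widehat{\mathbf K}_j$ with eigenvalue at least $\eta$. If $\dim W_j>2/\eta$, abort.
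\end{enumerate}
\item Return a basis function $G$ of $W_d$, or $\bot$ if $W_d=\{0\}$.
\end{enumerate}}}
\end{center}

\begin{proof}
\emph{Implementation.} The values of the basis of $W_j$ at $(a_1,\dots,a_j)$ are obtained from those of the basis of $W_{j-1}$ by one multiplication with a stored matrix that depends on $a_j$. So all basis functions can be evaluated in time $\poly(d,q,1/\eta)$. They are exactly orthonormal, regardless of estimation errors.

For basis functions $b,b'$ of $V_j$ we have
\[
\mathbf K_j(b,b')=\E[R(\bu,\z)\,R(\bu',\z)\,b(\bu)\,b'(\bu')],
\]
where $\bu,\bu'\in[q]^j$ and $\z\in[q]^{d-j}$ are independent and uniform. Replacing the two values of $R$ by oracle calls gives an unbiased estimator. Because $\bu$ and $\bu'$ are independent, its second moment is at most $16\,\|b\|_2^2\|b'\|_2^2=16$. No pointwise bound on the basis functions is needed. Since $\dim V_j\le2q/\eta$, it suffices to estimate each entry to within $\eta^2/(4q)$. Polynomially many fresh calls at each step thus make all $d$ estimates accurate with probability $1-\delta$. We assume this event.\footnote{Exact diagonalization is only a convenience. Polynomially many Jacobi rotations make the off-diagonal part small enough to be absorbed into the estimation error.}

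\emph{Analysis.} Let $Z_j$ be the orthogonal complement of $W_j$ in $V_j$. Unit vectors $v$ satisfy
\begin{equation}\label{eq:gap}
\|(R^{[j]})^*v\|_2^2\ge\eta/2\ \text{ if }v\in W_j,\qquad \|(R^{[j]})^*v\|_2^2\le2\eta\ \text{ if }v\in Z_j.
\end{equation}
Summing the first inequality over a basis gives $(\eta/2)\dim W_j\le\|R\|_{j,2}^2\le1$, so the algorithm does not abort. For $j=d$ we have $(R^{[d]})^*G=\langle R,G\rangle$, which proves item 1 when $W_d\neq\{0\}$.

Suppose that $W_d=\{0\}$. Let $\Pi_j$ be the orthogonal projection of $L^2([q]^d)$ onto $W_j\otimes L^2([q]^{d-j})$. Then $\Pi_0$ is the identity and $\Pi_d=0$, so
\[
R=\sum_{j=1}^dE_j,\qquad E_j=(\Pi_{j-1}-\Pi_j)R.
\]
The range of $\Pi_{j-1}$ is $V_j\otimes L^2([q]^{d-j})$. Therefore $E_j^{[j]}$ is $R^{[j]}$ followed by the projection onto $Z_j$. Its squared singular values sum to at most $1$, and by \eqref{eq:gap} each is at most $2\eta$. Hence $\|E_j\|_{j,4}^4\le2\eta$, and Fact~\ref{fact:schatten}(2) gives
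\[
|\langle R,F\rangle|\le\sum_{j=1}^d\|E_j\|_{j,4}\|F\|_{j,4/3}\le d\,(2\eta)^{1/4}\|F\|_\star.\qedhere
\]
\end{proof}

\subsection{Reducing a Product Distribution to a Grid}

We replace each coordinate by its rank among random reference points. This produces an exactly uniform grid point, even if $\mu$ is unknown or has atoms.

A \emph{seed} $\omega$ consists of $q-1$ independent samples from $\mu$ and, for each coordinate, an independent uniformly random ordering of $q$ items. Define $\ba_\omega(\x)\in[q]^d$ as follows. Its $i$-th entry is the rank of $x_i$ in the list formed by $x_i$ and the $i$-th coordinates of the $q-1$ samples, with ties broken by the $i$-th ordering.

From now on, $\x\sim\mu$ and $\omega$ are independent, and $\ba=\ba_\omega(\x)$. The pairs $(x_i,a_i)$ are independent across $i$. By exchangeability, $a_i$ is uniform on $[q]$ and independent of the sorted list. So, given $a_i$, the value $x_i$ is distributed as the $a_i$-th smallest of $q$ independent draws from $\mu_i$. In particular, we can sample $\x$ given $\ba$ by drawing $q$ points from $\mu$ and sorting each coordinate.

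Let $\x'$ be a second draw from the law of $\x$ given $\ba$, conditionally independent of $\x$. Define the discretization error of a function $g$ by
\[
\Delta_q(g)=\E[|g(\x)-g(\x')|].
\]

\begin{lemma}[Discretization Error]\label{lem:disc}
\leavevmode
\begin{enumerate}
\item If $P$ is an intersection of $n$ halfspaces, then $\Delta_q(\one_P)\le nd/\sqrt q$.
\item If $\mu=\normal$ and $g$ is locally Lipschitz, then $\Delta_q(g)\le3q^{-1/8}\sqrt d\,\|\nabla g\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be an open or closed lower half-line. The $a_i$-th smallest of $q$ draws lies in $I$ exactly when at least $a_i$ of the draws do. Let $N,N'$ be independent binomial variables with parameters $q$ and $\mu_i(I)$. Since $a_i$ is uniform,
\begin{equation}\label{eq:split}
\pr[\text{exactly one of }x_i,x_i'\text{ is in }I]=\E[|N-N'|]/q\le q^{-1/2}.
\end{equation}
Change $\x$ into $\x'$ one coordinate at a time. At step $i$, the other coordinates have their product law and are independent of $(x_i,x_i')$. Once they are fixed, a halfspace is a threshold condition on coordinate $i$. Item 1 follows from \eqref{eq:split} and a union bound.

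For item 2, let $\beta(t)$ be the probability in \eqref{eq:split} for $I=(-\infty,t]$. We also have $\beta(t)\le2\min\{\Phi(t),1-\Phi(t)\}\le e^{-t^2/2}$. Thus $\beta(t)^2\le q^{-1/4}e^{-3t^2/4}$ and $\int\beta^2/\phi\le9q^{-1/4}$. By the Cauchy--Schwarz inequality, the expected absolute change of $g$ at step $i$ is at most
\[
\int\beta(t)\,\E\big[|\partial_ig(\x)|\ \big|\ x_i=t\big]\,dt\le\Big(\int\beta^2/\phi\Big)^{1/2}\|\partial_ig\|_2\le3q^{-1/8}\|\partial_ig\|_2.
\]
Summing over $i$ proves item 2.
\end{proof}

\subsection{Fitting the Residual}

All our learners are instances of the next proposition.

\begin{proposition}[Small Residual Correlations]\label{prop:master}
Let $\mu$ be a product distribution, let $y:\R^d\to[-1,1]$, and let $\psi:[-1,1]\to[-1,1]$ be computable in constant time. Given $\alpha,\delta\in(0,1)$ and $q$, a query algorithm running in time $\poly(d,q,1/\alpha,\log(1/\delta))$ outputs an efficiently evaluable $H:[q]^d\to[-1,1]$. With probability at least $1-\delta$, the residual $r=y(\x)-H(\ba)$ satisfies
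\begin{enumerate}
\item[(a)] $\E[r^2]\le\|y\|_2^2$;
\item[(b)] $|\E[r\,\psi(H(\ba))]|\le\alpha$;
\item[(c)] $|\E[r\,g(\x)]|\le\alpha\|g\|_\star+\Delta_q(g)$ for every $g\in L^2(\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y(\ba)=\E[y(\x)\mid\ba]$. For any known $H:[q]^d\to[-1,1]$ we have an oracle for $R=Y-H$: sample $\x$ given $\ba$, query $y(\x)$, and subtract $H(\ba)$. Set $\eta=\frac12(\alpha/d)^4$ and $\gamma=\frac13\sqrt{\eta/2}$, so that $3\gamma\le\alpha$. Start from $H=0$ and repeat the following round.
\begin{itemize}
\item Run Algorithm 1 on $R=Y-H$. The \emph{candidates} are $\psi\circ H$ and the function returned, if there is one.
\item For each candidate $G$, compute an estimate $c_G$ of $\langle R,G\rangle$ with error at most $\gamma$. The one-call estimator has second moment at most $4$, since $\|G\|_2\le1$.
\item If some candidate has $|c_G|\ge2\gamma$, replace $H$ by $\clip_1(H+\gamma\,\sign(c_G)\,G)$. Otherwise stop.
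\end{itemize}
Suppose that all subroutines succeed. In an update, $\sign(c_G)\langle R,G\rangle\ge\gamma$, and clipping can only move a value closer to $Y(\ba)\in[-1,1]$. So each update lowers $\|Y-H\|_2^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$. Consequently $\|R\|_2\le\|Y\|_2\le1$ throughout, and there are at most $\gamma^{-2}+1$ rounds. We impose this cap and divide the failure probability among the rounds. The final $H$ is evaluated by replaying the updates.

Item (a) holds because $\E[r^2]=\E[(y(\x)-Y(\ba))^2]+\|Y-H\|_2^2$, which is at most its value at $H=0$. In the last round every candidate has $|\langle R,G\rangle|<3\gamma=\sqrt{\eta/2}$. This proves (b). It also shows that Algorithm 1 returned $\bot$, so $|\langle Y-H,F\rangle|\le\alpha\|F\|_\star$ for all $F$.

For (c), let $F(\ba)=\E[g(\x)\mid\ba]$. The pairs $(x_i,a_i)$ are independent, so $F^{[j]}=C_1\,g^{[j]}\,C_2^*$, where $C_1$ and $C_2$ are the conditional expectation operators for the prefix and the suffix. These are contractions, so $\|F\|_\star\le\|g\|_\star$. Finally, $\E[y(\x)g(\x')]=\langle Y,F\rangle$ and $\E[H(\ba)g(\x)]=\langle H,F\rangle$. Hence
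\[
\E[r\,g(\x)]=\langle Y-H,F\rangle+\E[y(\x)(g(\x)-g(\x'))],
\]
and (c) follows from $|y|\le1$.
\end{proof}

The predictor $\x\mapsto\psi(H(\ba_\omega(\x)))$ depends on a random seed, which we fix by validation.

\begin{lemma}[Fixing the Seed]\label{lem:seed}
Suppose that the predictors $h_\omega$ have pointwise loss in $[0,K]$, and that their error averaged over $\omega$ is $v$. For $\xi\in(0,K)$, using $\poly(K/\xi,\log(1/\delta))$ seeds and labeled examples, we can find with probability $1-\delta$ a seed whose predictor has error at most $v+\xi$.
\end{lemma}

\begin{proof}
By Markov's inequality, a random seed has error at most $v+\xi/2$ with probability at least $\xi/(2K+\xi)$. Draw $O((K/\xi)\log(2/\delta))$ seeds, estimate each error to within $\xi/4$, and take the smallest estimate.
\end{proof}

\section{Agnostically Learning Real-valued Multi-index Models}\label{sec:real}

In this section $\mu=\normal$. We first learn all functions that are close to a function of small unfolding norm. We then show that MIMs have this property.

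\subsection{Learning Functions of Small Unfolding Norm in $L_2^2$}

\begin{proposition}[Square Loss]\label{prop:square}
Let $B\ge1$, $\eps\in(0,1)$ and $\|y\|_2\le1$. Consider the functions $f$ with $\|f\|_4\le1$ for which some locally Lipschitz $g$ satisfies
\[
\|f-g\|_2\le\eps/20,\qquad\|g\|_\star\le B,\qquad\|\nabla g\|_2\le B.
\]
This class is agnostically learnable with queries, to excess error $\eps$, in time $\poly(d,B,1/\eps)$.
\end{proposition}

\begin{proof}
Put $\xi=\eps/20$, $Q=\xi^{-2}$ and $\tilde y=\clip_Q(y)$. Apply Proposition~\ref{prop:master} to the labels $\tilde y/Q$, with
\[
\psi=\clip_\xi,\qquad\alpha=\xi/(Q^2B),\qquad q=\big\lceil(3\sqrt d\,BQ/\xi)^8\big\rceil.
\]
Let $v=QH(\ba)$ and $\tilde v=Q\psi(H(\ba))=\clip_{1/\xi}(v)$. The predictor $h_\omega$ maps $\x$ to $\tilde v$. Write $\tilde r=\tilde y(\x)-v$ for the rescaled residual.

Fix $f$ and $g$ as in the statement, and let $\tilde f=\clip_{1/\xi}(f)$. Then $\|f-\tilde f\|_2^2\le\xi^2\|f\|_4^4\le\xi^2$, so $\|\tilde f-g\|_2\le2\xi$. Proposition~\ref{prop:master} and Lemma~\ref{lem:disc}(2) give
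\[
\E[\tilde r^2]\le1,\qquad|\E[\tilde r\tilde v]|\le\xi,\qquad|\E[\tilde rg]|\le Q(\alpha B+\Delta_q(g))\le2\xi.
\]
By the Cauchy--Schwarz inequality, $|\E[\tilde r\tilde f]|\le4\xi$. Since $|\tilde f|\le1/\xi$, we have $(v-\tilde v)(\tilde f-\tilde v)\le0$ pointwise. Therefore
\[
(\tilde y-\tilde v)^2-(\tilde y-\tilde f)^2\le2(\tilde y-\tilde v)(\tilde f-\tilde v)\le2\tilde r\,(\tilde f-\tilde v).
\]
The right-hand side has expectation at most $10\xi$. Lemma~\ref{lem:seed}, with $K=4Q^2$, gives a hypothesis $h=h_\omega$ with $|h|\le1/\xi$ and $\|h-\tilde y\|_2^2\le\|\tilde f-\tilde y\|_2^2+11\xi$. The algorithm does not depend on $f$, so this holds for all $f$ in the class at once.

It remains to undo the truncations. Let $\mathcal L_y(p)=\E[p^2-2yp]=\|p-y\|_2^2-\|y\|_2^2$. We have $\|y-\tilde y\|_1\le\|y\|_2^2/Q\le\xi^2$, so $|\mathcal L_y(p)-\mathcal L_{\tilde y}(p)|\le2\xi$ whenever $|p|\le1/\xi$. Also $\mathcal L_y(\tilde f)\le\mathcal L_y(f)+2\xi$, because $\tilde f^2\le f^2$ and $\|f-\tilde f\|_2\le\xi$. Altogether,
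\[
\mathcal L_y(h)\le\mathcal L_{\tilde y}(h)+2\xi\le\mathcal L_{\tilde y}(\tilde f)+13\xi\le\mathcal L_y(\tilde f)+15\xi\le\mathcal L_y(f)+17\xi.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

\begin{lemma}[Polynomials in Few Directions]\label{lem:rank}
Let $g(\x)=\sum_{i=1}^sp_i(\mathbf W_i\x)$, where $\mathbf W_i\in\R^{k\times d}$ and each $p_i$ is a polynomial of degree at most $m$. Then $\|g\|_\star\le\big(s\binom{k+m}k\big)^{1/4}\|g\|_2$.
\end{lemma}

\begin{proof}
Fix $j$ and write $\mathbf W_i\x=\mathbf W_i'\bu+\mathbf W_i''\z$. Expand $p_i$ in monomials of the $k$ entries of $\mathbf W_i'\bu$. There are $\binom{k+m}k$ monomials of degree at most $m$, and their coefficients are polynomials in $\z$. So $g^{[j]}$ has rank at most $s\binom{k+m}k$, and Fact~\ref{fact:schatten}(1) applies.
\end{proof}

We now prove the theorem. If $\eps\ge M$, output $h=0$. Otherwise, divide the labels and the class by $\sqrt M$. This replaces $(M,L,\eps)$ by $(1,L/M,\eps/M)$ and leaves $m$ unchanged. So we may assume that $M=1$ and $\eps<1$.

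For $f=f_1+\dots+f_s$ in the class, let $g=P_{400m}f=\sum_iP_{400m}f_i$. Then $\|g\|_2\le\|f\|_2\le1$. By \eqref{eq:hermite}, $\|f-g\|_2\le\eps/20$ and $\|\nabla g\|_2\le20\sqrt m$. Each $P_{400m}f_i$ is a polynomial in $k$ linear forms. By Lemma~\ref{lem:rank}, Proposition~\ref{prop:square} applies with $B=s\binom{k+400m}k$. By \eqref{eq:binom}, $B$ is polynomial in $s$ and $\binom{k+m}k$. \qed

\subsection{Applications to Neural Networks}

The next lemma is used for deep networks here, and for Boolean concepts in Section~\ref{sec:boolean}. Let $\kappa=1+\sqrt2$, and note that $2\kappa<5$.

\begin{lemma}[Multiplying by a Halfspace]\label{lem:triangular}
For every product distribution, halfspace $S$ and $f\in L^2$, we have $\|\one_Sf\|_\star\le\kappa\|f\|_\star$.
\end{lemma}

\begin{proof}
Fix $j$. Since $\langle\one_Sf,e\rangle=\langle f,\one_Se\rangle$, Fact~\ref{fact:schatten}(2) reduces the claim to $\|\one_Se\|_{j,4}\le\kappa\|e\|_{j,4}$ for $e\in L^2$. Let $e_+=\one_Se$.

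The pairs $\{(\bu,\z),(\bu',\z')\}$ and $\{(\bu',\z),(\bu,\z')\}$ have the same midpoint. Both $S$ and its complement are convex, so the first pair cannot lie in $S$ while the second lies in the complement. Hence
\[
\Box(e_+,\,e-e_+,\,e_+,\,e-e_+)=0.
\]
Put $t=\|e_+\|_{j,4}$ and $b=\|e\|_{j,4}$, both finite. Expanding the identity and applying Fact~\ref{fact:schatten}(4) gives $t^4\le2t^3b+t^2b^2$. Thus $t\le(1+\sqrt2)\,b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
A function in item 1 has $\|f\|_4\le s\Lambda(1+3^{1/4})\le3s\Lambda$ and is $s\Lambda$-Lipschitz. It therefore lies in $\mathfrak R_s(9s^2\Lambda^2,s^2\Lambda^2,1)$. Apply Theorem~\ref{thm:real}, noting that $\binom{1+m}1=m+1$.

For item 2, partition $\R^d$ into at most $2^n$ cells according to which gates have positive input. Fix such a pattern, and replace each gate by the identity or by zero accordingly. The input of every gate becomes a linear form in $\x$. By induction over the gates, the cell is the set where these $n$ forms have the prescribed signs. So each cell $P$ is an intersection of $n$ halfspaces, and on it $f(\x)=\bw_P\cdot\x$ for some $\bw_P$.

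A cell of positive measure has an interior point, so $\|\bw_P\|_2\le\Lambda$. The unfoldings of a linear form have rank at most $2$. Lemma~\ref{lem:triangular} and the triangle inequality give $\|f\|_\star\le2^n\kappa^n2^{1/4}\Lambda\le2\cdot5^n\Lambda$. Moreover, $|f(\x)|\le\Lambda\|\x\|_2$ gives $\|f\|_4\le2\Lambda\sqrt d$. Divide $f$ and $y$ by $2\Lambda\sqrt d$, and apply Proposition~\ref{prop:square} with $g=f$, $B=5^n$ and accuracy $\eps/(4\Lambda^2d)$.
\end{proof}

\section{Agnostically Learning Boolean Multi-index Models}\label{sec:boolean}

\subsection{From Residual Correlations to 0-1 Error}

In this section $y$ is Boolean, and we apply Proposition~\ref{prop:master} with $\psi=\sign$. Write $H$ for $H(\ba)$. For every $f:\R^d\to\{\pm1\}$, substituting $y=r+H$ gives
\begin{align*}
\pr[\sign(H)\ne y]-\pr[f\ne y]&=\tfrac12\E[y\,(f-\sign(H))]\\
&=\tfrac12\big(\E[rf]-\E[r\,\sign(H)]+\E[Hf-|H|]\big)\le\tfrac12\big(\E[rf]+\alpha\big).
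\end{align*}
Fixing the seed by Lemma~\ref{lem:seed} costs another $\eps/2$. To reach error $\opt+\eps$, it is therefore enough to choose $\alpha$ and $q$ so that
\begin{equation}\label{eq:goal}
\alpha\le\eps/2\qquad\text{and}\qquad|\E[rf]|\le\eps/2\ \text{ for all }f\in\mathcal C.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:boolean}}

\begin{fact}[Ledoux--Pisier; see {\cite[Corollary 14]{KOS08}}]
There is an absolute constant $C\ge1$ such that $\|f-T_{1-t}f\|_1\le C\sqrt t\,\Gamma(f)$ for all Borel $f:\R^d\to\{\pm1\}$ and $t\in[0,1]$.
\end{fact}

Let $f\in\mathfrak B(\Gamma,k)$. Following \cite{PSW26}, we smooth and then truncate. Set
\[
t=(\eps/(16C\Gamma))^2,\qquad m'=\lceil\ln(16/\eps)/t\rceil=O(m),\qquad g=P_{m'}T_{1-t}f.
\]
Then $\|f-g\|_1\le\eps/16+(1-t)^{m'}\le\eps/8$. Since $|r|\le2$, we get $|\E[r(f-g)]|\le\eps/4$.

The function $g$ is a polynomial of degree at most $m'$ in $k$ linear forms, and $\|g\|_2\le1$. Let $N=\binom{k+m'}k$. Proposition~\ref{prop:master}(c), Lemmas~\ref{lem:rank} and~\ref{lem:disc}(2), and \eqref{eq:hermite} give
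\[
|\E[rg]|\le\alpha N^{1/4}+3q^{-1/8}\sqrt{dm'}.
\]
So \eqref{eq:goal} holds with $\alpha=\eps/(8N^{1/4})$ and $q=\lceil(24\sqrt{dm'}/\eps)^8\rceil$. The running time follows from \eqref{eq:binom}, since $1/\eps=O(m)$ and $m\le\binom{k+m}k$. \qed

\subsection{Proof of Theorem~\ref{thm:halfspaces}}

Now $\mu$ is any product distribution. In all three cases we take $q=\lceil(d/\alpha)^2\rceil$, so the running time is $\poly(d,1/\alpha,1/\eps)$. Let $P$ be an intersection of $n\ge0$ halfspaces. The constant function $1$ has unfolding norm $1$, so Lemma~\ref{lem:triangular} gives $\|\one_P\|_\star\le\kappa^n$. By Proposition~\ref{prop:master}(c) and Lemma~\ref{lem:disc}(1),
\begin{equation}\label{eq:cell}
|\E[r\,\one_P(\x)]|\le\alpha\kappa^n+\alpha n\le2\alpha\kappa^n.
\end{equation}

\paragraph{Arbitrary Functions}
A Boolean function $f$ of $k$ halfspaces is a signed sum of the indicators of at most $2^k$ cells, each an intersection of $k$ halfspaces. By \eqref{eq:cell},
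\begin{equation}\label{eq:anyk}
|\E[rf]|\le2\alpha\,5^k.
\end{equation}
Thus \eqref{eq:goal} holds with $\alpha=5^{-k}\eps/4$. This proves item 1.

\paragraph{Intersections}
Let $f=2\cdot\one_P-1$, where $P=S_1\cap\dots\cap S_k$. Let $v(\x)$ be the number of $i$ with $\x\notin S_i$, and consider the complex polynomial
\[
p(\zeta)=\E\big[r\,\zeta^{v(\x)}\big]=\E\Big[r\prod_{i=1}^k\big(1+(\zeta-1)\one\{\x\notin S_i\}\big)\Big].
\]
Then $\E[rf]=2p(0)-p(1)$. On the unit circle, $|p(\zeta)|\le\E[|r|]\le1$ by Proposition~\ref{prop:master}(a). Expanding the product and applying \eqref{eq:cell} to each term gives a second bound,
\[
|p(\zeta)|\le2\alpha\,(1+\kappa|\zeta-1|)^k.
\]
Choose
\[
\lambda=\ln(8/\eps),\qquad\theta=\min\{1,\sqrt{\lambda/k}\},\qquad\alpha=\tfrac12\exp(-\kappa k\theta-\pi\lambda/\theta).
\]
For $|t|\le\theta$, the second bound gives $|p(e^{\mathrm it})|\le e^{-\pi\lambda/\theta}$. In particular $|p(1)|\le\eps/8$. If $p(0)\ne0$, Jensen's formula gives
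\[
\ln|p(0)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|p(e^{\mathrm it})|\,dt\le\frac{2\theta}{2\pi}\cdot\Big(-\frac{\pi\lambda}\theta\Big)=-\lambda.
\]
So $|p(0)|\le\eps/8$, and \eqref{eq:goal} holds. Finally, $\ln(1/\alpha)=O(\sqrt{k\lambda}+\lambda)$. This proves item 2.

\paragraph{Majority Votes}
Let $f=\sign(g)$, where $g$ is the sum of an odd number $k$ of $\pm1$-valued halfspaces. Then $1\le|g|\le k$ everywhere. Applying \eqref{eq:anyk} to each halfspace separately gives $\E[rg]\le10k\alpha$.

Where $y=f$, the residual $r=y-H$ is zero or has the sign of $g$, so $rg\ge|r|\ge\one\{\sign(H)\ne y\}$. Where $y\ne f$, we have $rg\ge-2k$. Hence
\[
\pr[\sign(H)\ne y]\le\E[rg]+(2k+1)\pr[f\ne y].
\]
With $\alpha=\eps/(20k)$ and Lemma~\ref{lem:seed}, the error is at most $(2k+1)\opt+\eps$. An intersection of $k$ halfspaces is the majority vote of those halfspaces and $k-1$ copies of the constant $-1$. This proves item 3. \qed

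\section{A Matching Lower Bound for Query Learners}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. After rescaling as in Section~\ref{sec:real}, we have $M=1$, $\eps\le1/40$ and $L\ge500\eps^2$. Fix a learner that sees at most $n$ labels and succeeds with probability $2/3$ whenever $\|y\|_2\le1$. We treat its random examples as queries at random points, and we may assume that its output lies in $L^2(\normal)$. Define
\[
\gain(h)=\|y\|_2^2-\|y-h\|_2^2=2\langle y,h\rangle-\|h\|_2^2.
\]
If some $f$ in the class has gain at least $2\eps$, then a successful output has gain at least $\eps$.

\begin{lemma}[A Hidden Slab]\label{lem:slab}
We have $n\ge1/(9\eps)$.
\end{lemma}

\begin{proof}
Partition $\R^d$ into $J=\lfloor1/(2\eps)\rfloor\ge1/(3\eps)$ slabs of equal measure. Let $y=\sigma\sqrt J\,\one_A$, for a uniformly random slab $A$ and sign $\sigma$. Then $\|y\|_2=1$. The constant $\sigma/\sqrt J$ is in the class and has gain $1/J\ge2\eps$.

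Fix the learner's randomness and consider the run in which every answer is $0$. It visits at most $n$ slabs and outputs some $h_0$. If $A$ is not among these slabs, the output is $h_0$ for both signs. Its two gains sum to $-2\|h_0\|_2^2\le0$, so it fails for at least one sign. The success probability is thus at most $1/2+n/(2J)$, which forces $n\ge J/3$.
\end{proof}

\begin{remark}[Unbounded Labels]\label{rem:labels}
{\em For $y=\sigma J\,\one_A$, the constant $\sigma$ has gain $1$ for every $J$. The same proof then shows that no finite bound on the number of queries is possible when the labels are unrestricted.}
\end{remark}

Let $m_0=\lfloor L/(500\eps^2)\rfloor\ge1$, $\Xi=\{\nu\in\Z^k:\|\nu\|_2^2\le m_0\}$ and $N=|\Xi|$.

\begin{lemma}[Random Trigonometric Labels]\label{lem:trig}
We have $n+1\ge\eps N/2$.
\end{lemma}

\begin{proof}
We may assume that $N\ge80$, since otherwise $\eps N/2\le1$. For $\nu\in\Xi$, let
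\[
\chi_\nu(\x)=(\cos+\sin)\Big(2\pi\sum_{i=1}^k\nu_i\Phi(x_i)\Big).
\]
The variables $\Phi(x_i)$ are independent and uniform on $[0,1]$, so the $\chi_\nu$ are orthonormal. Since $\chi_\nu^2+\chi_{-\nu}^2=2$, we have $\sum_\nu\chi_\nu(\x)^2=N$ for every $\x$. Let $y=\sum_\nu c_\nu\chi_\nu$, where the $c_\nu$ are independent centered Gaussians of variance $1/(2N)$.

\emph{The class contains a good predictor.} The quantity $\|y\|_2^2=\|\bc\|_2^2$ has mean $1/2$ and variance $1/(2N)$. By Chebyshev's inequality, it lies in $[1/4,1]$ with probability at least $0.9$. Each $y(\x)$ is a centered Gaussian of variance $1/2$, so $\|y\|_4^4$ has mean $3/4$ and is at most $10$ with probability at least $0.9$. Moreover, $\partial_iy=2\pi\phi(x_i)\sum_\nu c_\nu\nu_i\chi_{-\nu}$ for $i\le k$, and $\phi^2\le1/(2\pi)$. Hence $\|\nabla y\|_2^2\le2\pi m_0\|y\|_2^2$.

When both events hold, the function $f=8\eps y$ depends on $k$ coordinates and satisfies
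\[
\|f\|_4^4\le10(8\eps)^4\le1,\qquad\|\nabla f\|_2^2\le128\pi\eps^2m_0\le L,\qquad\gain(f)=(16\eps-64\eps^2)\|y\|_2^2\ge2\eps.
\]
So the learner's output $h$ has gain at least $\eps$ with probability at least $0.8\cdot\frac23>\frac12$.

\emph{Few queries give little gain.} Fix the learner's randomness. Each query reveals a linear function of $\bc$. After orthogonalizing, each query is either redundant or reveals the component of $\bc$ along a new unit vector, which is determined by the earlier answers and orthogonal to the earlier vectors. By induction and rotation invariance, each revealed component is, given the past, a centered Gaussian of variance $1/(2N)$.

Write $\bc=\bar\bc+\bc^\perp$, where $\bar\bc$ is the projection onto the revealed directions. Then $\E[\|\bar\bc\|_2^2]\le n/(2N)$. Given the answers, $h$ is fixed, and $\bc^\perp$ is a centered Gaussian with variance $1/(2N)$ in each remaining direction. Let $Z=\langle\sum_\nu c_\nu^\perp\chi_\nu,h\rangle/\|h\|_2$, with $Z=0$ if $h=0$. Then $\E[Z^2]\le1/(2N)$, and
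\[
\gain(h)\le2\|h\|_2\,(\|\bar\bc\|_2+|Z|)-\|h\|_2^2\le(\|\bar\bc\|_2+|Z|)^2.
\]
The right-hand side has expectation at most $(n+1)/N$. By Markov's inequality, $\gain(h)\ge\eps$ has probability at most $(n+1)/(\eps N)$. Comparing the two probabilities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are $\binom{k+m_0}k$ vectors of $k$ nonnegative integers with sum at most $m_0$. By Lagrange's four-square theorem, each of them is the sum of the entrywise squares of four vectors in $\Xi$. So $N^4\ge\binom{k+m_0}k$. Since $m\le500(m_0+1)\le1000m_0$, inequality \eqref{eq:binom} gives $N\ge\binom{k+m}k^{1/4000}$.

Lemma~\ref{lem:slab} gives $n\ge1$, so Lemma~\ref{lem:trig} gives $n\ge\eps N/4$. Combining the two lemmas,
\[
n^3\ge\frac{\eps N}4\cdot\frac1{(9\eps)^2}\ge\frac1{324\,\eps}\binom{k+m}k^{1/4000}.\qedhere
\]
\end{proof}

\end{document}
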